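\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title[Ebert's Asymmetric Seven Person Hat Game]{Ebert's Asymmetric Hat Game with Individual Color Probabilities is NP-complete for Seven Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In Ebert's Hat Game the players see every hat but their own, and each of them names a color or passes. The team needs at least one right answer and no wrong one. We study the asymmetric game in which the hats are independent and each player has an individual, known color distribution. We prove that deciding whether a given winning probability can be reached is strongly NP-complete for every fixed number $N\ge7$ of players, the colors and their probabilities being the input. The proof rests on an exact solution. If three players have two equally likely colors and four players have $q$ equally likely colors, with $q\ge10^4$ even, then the optimal probability is $\frac34+\frac1{2q^2}$. Every optimal strategy gives an orthogonal array, and in every optimal strategy each of the four players uses all $q$ colors as guesses. For $q\equiv2\pmod 4$, a list containing an optimal strategy for every choice of the four $q$-color distributions needs at least $\exp(q^{1-o(1)})$ members, even if the colors are sorted by probability.
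\end{abstract}

\maketitle

\section{Introduction}

The Hat Game comes from Ebert's thesis~\cite{TE}; Buhler~\cite{JB} gives a popular account. Each of $N$ players receives a random hat and sees only the hats of the others. All players answer at the same moment, by naming a color or by passing. The team wins when some answer is right and no answer is wrong. We write $\Psi$ for the largest winning probability that a strategy agreed in advance can achieve.

With two equally likely colors, Hamming codes are optimal for $N=2^k-1$~\cite{EMV}. Lenstra and Seroussi~\cite{HL} identify strategies with covering codes for every $N$, and with strong coverings when there are more colors. Three players with three equally likely colors are treated in~\cite{GU,MKR}, and Tantipongpipat~\cite{TA} solves the three person game for any number of equally likely colors.

B.~Johnson asked what happens to optimal play when the colors have unequal probabilities (see~\cite{TU1}). Van Uem answers this for three players with a common distribution on three colors~\cite{TU1}. He also introduces the general game, in which every player has an individual distribution, and solves it for two colors and three or four players~\cite{TU2}. His method uses \emph{adequate sets}, which do not depend on the probabilities. After sorting by probability, a few adequate sets dominate all others, and $\Psi$ is the maximum of a few polynomials. In~\cite{TU1} three polynomials suffice, and there is always an optimal strategy that never names the rarest color. Van Uem also compares the cost of his search, $2^{q^N}$ sets for $q$ colors, with that of earlier methods.

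This raises the question whether, for a fixed number of players, the asymmetric game always has a short solution. Is it enough to name a bounded number of colors? Is there a short list of dominant adequate sets? Can $\Psi$ be computed efficiently? For the general game the first two answers are no, and so is the third unless $\mathrm P=\mathrm{NP}$. All three answers come from one seven person game, in which three players have two equally likely colors and four players have $q$ colors.

\begin{itemize}
\item If the $q$ colors are equally likely and $q\ge10^4$ is even, then $\Psi=\frac34+\frac1{2q^2}$ (Theorem~\ref{exact}). Each of the four players must use all $q$ colors as guesses, and this remains true for distributions close to uniform (Theorem~\ref{allcolors} and Lemma~\ref{near}).
\item For $q\equiv2\pmod4$, every dominant list has at least $\exp(q^{1-o(1)})$ members (Theorem~\ref{lists}).
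\item For every fixed $N\ge7$, deciding whether $\Psi$ reaches a given value is strongly NP-complete (Theorem~\ref{hard}). Approximation within any fixed $\varepsilon>0$ takes polynomial time (Theorem~\ref{scheme}), but the time cannot be polynomial in $1/\varepsilon$ unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

We know of no earlier hardness result for Ebert's game. Our proofs use the freedom to give different players different distributions. They do not decide the case of one common distribution, or the case $N<7$.

Some ingredients have precedents. Latin squares and orthogonal arrays occur in a different hat puzzle, studied by Pratt, Wagon, Wiener and Zielinski~\cite{PW}. Burkard, Rudolf and Woeginger~\cite{BRW} prove that minimizing a sum of products over three-dimensional matchings is NP-hard, and a sum of this kind is what we make the hat game compute. We need a gap version of numerical three-dimensional matching~\cite{GJ}. Its proof uses consistent short lists of partial assignments, an idea developed in much greater generality by Barto and Kozik~\cite{BK}.

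In section 2 we recall adequate sets and specialize them to our seven players. In section 3 we solve the game with equally likely colors. In section 4 we perturb the probabilities and obtain the results on dominance and complexity. The appendix treats the matching problem.

\section{Adequate sets}

Every player has a finite set of at least two colors, each with positive probability, and the hats are independent. Let $B$ be the set of configurations and $\mu$ the product distribution on $B$. A \emph{line} in direction $i$ is obtained by fixing all hats except hat $i$. A randomized strategy is an average of deterministic ones, so we consider deterministic strategies only.

\begin{definition}
A set $A\subseteq B$ is \emph{adequate} if every point outside $A$ lies on a line whose other points all belong to $A$. It is \emph{optimal} if $\mu(A)$ is as small as possible.
\end{definition}

The next fact is from~\cite{HL,TU1}. We include its short proof.

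\begin{theorem}\label{basic}
The losing configurations of a strategy form an adequate set. For every adequate set $A$ some strategy wins on all of $B\setminus A$. Hence $\Psi=1-\min_A\mu(A)$.
\end{theorem}

\begin{proof}
At a winning configuration some player $i$ is right. At the other points of the line in direction $i$ this player gives the same answer and is wrong.

Conversely, let $A$ be adequate. What a player sees determines a line. If exactly one point of this line is outside $A$, the player names the corresponding color, and otherwise passes. At a point outside $A$ every guess is right, and at least one guess is made.
\end{proof}

From now on, until section~\ref{complexity}, there are seven players. Players 1 to 4 have a set $Q$ of $q$ colors. Players 5, 6 and 7 have the colors $0$ and $1$, each with probability $\frac12$. So $B=X\times Y$, where
\[
X=Q^4,\qquad Y=\{0,1\}^3 .
\]
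We call the elements of $X$ \emph{points} and those of $Y$ \emph{words}. Lines are now lines of $X$. A \emph{plane} is obtained by fixing two of the four coordinates of $X$; there are $6q^2$ planes. The words fall into four \emph{classes}
\[
\{000,111\},\quad\{001,110\},\quad\{010,101\},\quad\{100,011\}.
\]
These are the four perfect codes of length three.

For $A\subseteq X\times Y$ and $x\in X$, put $A_x=\{y:(x,y)\in A\}$. Let $G_x$ be the set of words that are neither in $A_x$ nor at Hamming distance one from a word of $A_x$. Then $A$ is adequate if and only if
\begin{equation}\label{adequate}
\begin{gathered}
\text{for all $x\in X$ and $y\in G_x$ there is a line $\ell$ through $x$}\\
\text{such that $y\in A_z$ for all $z\in\ell\setminus\{x\}$.}
\end{gathered}
\end{equation}
Define the \emph{gain} $g(x)=2-|A_x|$ and the total gain $g(A)=\sum_xg(x)$. Writing $\mu(x)$ for the probability that players 1 to 4 wear $x$, we have
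\begin{equation}\label{value}
1-\mu(A)=\frac34+\frac18\sum_{x\in X}\mu(x)g(x).
\end{equation}
There are five types of points.

\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
type&$A_x$&$G_x$&$g(x)$\\
\hline
empty&$\emptyset$&all eight words&$2$\\
single&one word&one word of each class&$1$\\
perfect&a class&$\emptyset$&$0$\\
skew&two words, not a class&two words, not a class&$0$\\
large&three or more words&(not used)&$\le-1$\\
\hline
\end{tabular}
\end{center}

By symmetry, three cases suffice to check the single and skew rows. The sets $\{000\}$, $\{000,001\}$ and $\{000,011\}$ leave uncovered $\{111,110,101,011\}$, $\{110,111\}$ and $\{101,110\}$, respectively.

\section{Hat Game with seven players and equally likely colors}

When the $q$ colors are equally likely, \eqref{value} tells us to maximize $g(A)$. If all points are perfect, the last three players win on their own with probability $\frac34$. We determine how much the other four can add.

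\subsection{Optimal winning probabilities}

Fix an adequate set $A$, with $q\ge3$. For every empty, single or skew point $x$ and every $y\in G_x$, choose one line $\ell$ as in \eqref{adequate}. We call $(\ell,y)$ a \emph{ray} with \emph{owner} $x$. The class of the ray is the class of $y$. The owner is the only point $z$ of $\ell$ with $y\notin A_z$, so it is determined by the ray. In particular a line carries at most eight rays, and at most two of any one class.

A line is \emph{mixed} if it carries rays of two different classes. An owner is \emph{irregular} if one of its rays lies on a mixed line, and \emph{regular} otherwise. Let $I$ be the number of irregular owners and $D$ the number of points that are skew or large.

\begin{lemma}\label{irregular}
$I\le32D/(q-2)$.
\end{lemma}

\begin{proof}
On a mixed line, all but at most two points $z$ have two words of different classes in $A_z$, and so are skew or large. Every point is on four lines, so there are at most $4D/(q-2)$ mixed lines. Each of them carries at most eight rays.
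\end{proof}

We now discard all rays of irregular owners. Each line then carries at most two rays, and these have the same class. The table in section 2 shows how the rays of a regular owner are arranged. An empty owner has two rays on each of its four lines. A single owner has one ray on each of its four lines. A skew owner has one ray on each of two lines. In all cases, rays of one owner on different lines have different classes. Let $e$, $s$ and $k$ be the numbers of regular empty, single and skew points.

\begin{definition}
A ray has \emph{weight} $1$ if its owner is empty and $\frac34$ otherwise. A ray \emph{counts} in a plane $P$ if its line lies in $P$ and its owner has rays on both lines of $P$ through the owner. A \emph{crossing} is an unordered pair of rays that have different classes, have different directions, and count in a common plane. Its weight is the product of the two weights, and it is located at the point where the two lines meet.
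\end{definition}

A ray of an empty or single owner counts in all three planes containing its line. A ray of a skew owner counts in just one plane, the plane spanned by the two rays of that owner.

In a plane $P$, call the lines of one direction rows and the others columns. Each owner contributes the same weight to the rays counting in $P$ along rows as along columns. Let $M_P$ be the total weight along rows. Let $T$ be the total weight of all crossings. We estimate $T$ from below by planes and from above by points.

\begin{lemma}\label{planes}
$\displaystyle T\ge48e+18s+3k-48q^2+\frac12\sum_P(M_P-4)^2$.
\end{lemma}

\begin{proof}
Fix $P$ and write $M=M_P$. Let $u_c$ and $v_c$ be the weights of the rays of class $c$ that count in $P$ along rows and along columns. An owner uses different classes on its row and its column, so $u_c+v_c\le M$. Also $\sum_c(u_c+v_c)=2M$. Every row meets every column, so the crossings in $P$ have weight
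\[
M^2-\sum_cu_cv_c\ \ge\ M^2-\frac14\sum_c(u_c+v_c)^2\ \ge\ \frac{M^2}2\ =\ 4M-8+\frac{(M-4)^2}2 .
\]
A regular empty owner adds $2$ to $M_P$ in six planes, a regular single owner adds $\frac34$ in six planes, and a regular skew owner adds $\frac34$ in one plane. Hence $\sum_PM_P=12e+\frac92s+\frac34k$. Now sum over the $6q^2$ planes.
\end{proof}

\begin{lemma}\label{small}
The crossings located at regular single and skew points have total weight at most $\frac9{16}(9s+5k)$.
\end{lemma}

\begin{proof}
Let $z$ be such a point. A ray through $z$ with another owner is called a \emph{guest} at $z$; its word belongs to $A_z$. The set $A_z$ contains no whole class. So each line through $z$ carries at most one guest, and no guest has an empty owner. Every crossing at $z$ therefore has weight $\frac9{16}$, and it remains to show that there are at most $9s+5k$ crossings at these points.

Call a line \emph{shared} if it carries rays of two different owners. Both owners are regular and are single or skew, and the ray of each is a guest at the other. A single owner has at most one shared line, namely its line in the class of the word of $A_z$. A skew owner has at most two.

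First consider the crossings at $z$ that involve no guest on a shared line of $z$. If $z$ is single, these are the six pairs of its own rays. If $z$ is skew, its own rays count only in the plane that they span. So there is one crossing between its own rays, and at most one between guests on the two remaining lines. This gives at most $6s+2k$ crossings in all.

We charge each other crossing at $z$ to the shared line of $z$ on which it has a guest. If there are two such lines, each receives $\frac12$. Consider a shared line $\ell$ with owners $z$ and $z'$, and let $\rho$ be the ray of $z'$ on $\ell$.

Suppose $z$ is single. In each plane containing $\ell$, the ray $\rho$ crosses at most one ray at $z$. So $\ell$ receives at most $3$ from $z$, and at most $1$ if $z'$ is skew.

Suppose $z$ is skew. In the plane spanned by the rays of $z$, the ray $\rho$ can cross the other ray of $z$ and one guest on the same line as that ray. This gives a charge of at most $\frac32$. In each of the other two planes containing $\ell$, it crosses at most one guest at $z$. So $\ell$ receives at most $\frac72$ from $z$, and at most $\frac32$ if $z'$ is skew.

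The total charge of $\ell$ is thus bounded as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
owners&single, single&single, skew&skew, skew\\
\hline
charge&$3+3$&$1+7/2$&$3/2+3/2$\\
\hline
\end{tabular}
\end{center}
In every case this is at most $3$ for each single owner plus $\frac32$ for each skew owner. All shared lines together receive at most $3s+3k$.
\end{proof}

\begin{lemma}\label{points}
$\displaystyle T\le24e+\frac{81}{16}s+\frac{45}{16}k+24I-\sum_{z\text{ large}}\bigl(12g(z)+3\bigr)$.
\end{lemma}

\begin{proof}
At any point there are six pairs of lines, with at most four crossings for each pair. We use the resulting bound $24$ at empty points and at irregular owners. At a perfect point all rays have the same class, so there is no crossing. Regular single and skew points are covered by Lemma~\ref{small}.

Let $z$ be large. It owns no ray, so all rays through $z$ have their words in $A_z$. We show that there are at most $12(|A_z|-2)-3$ crossings at $z$.

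If $|A_z|=3$, then $A_z$ contains at most one whole class. So the $a$ lines through $z$ that carry two rays all have the same class. There are at most $2a(4-a)+\binom{4-a}2\le9$ crossings.

Let $|A_z|=4$. If the four lines carry rays of four different classes, then each carries only one ray and there are at most $6$ crossings. Otherwise some pair of lines gives no crossing, and there are at most $20$.

If $|A_z|\ge5$, the bound $24$ suffices.
\end{proof}

\begin{definition}
An adequate set $A$ is \emph{extremal} if $g(A)=4q^2$. We write $E(A)$ for its set of empty points.
\end{definition}

\begin{lemma}\label{upper}
Let $q\ge10^4$. Every adequate set satisfies $g(A)\le4q^2$. If $A$ is extremal, then every point is empty or perfect, and every plane contains exactly two empty points.
\end{lemma}

\begin{proof}
Let $L$ be the number of large points. An irregular owner has gain at most $2$, so
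\[
12g(A)\le24e+12s+24I+12\sum_{z\text{ large}}g(z).
\]
Combining this with Lemmas \ref{planes} and \ref{points}, we get
\[
12g(A)+\frac{15}{16}s+\frac3{16}k+3L+\frac12\sum_P(M_P-4)^2\le48q^2+48I .
\]
Since $D\le k+L+I$, Lemma~\ref{irregular} gives
\[
12g(A)+\frac{15}{16}s+\frac3{16}D+\frac12\sum_P(M_P-4)^2\le48q^2+49I\le48q^2+\frac{1568}{q-2}\,D .
\]
For $q\ge10^4$ we have $1568/(q-2)<3/16$. Hence $g(A)\le4q^2$.

Equality forces $s=D=0$ and $M_P=4$ for all $P$. Then $I=0$ by Lemma~\ref{irregular}. So all points are empty or perfect, and $M_P$ is twice the number of empty points in $P$.
\end{proof}

In other words, $E(A)$ is an orthogonal array of strength two and index two: for any two of the first four players, each pair of colors occurs in exactly two points of $E(A)$.

For the construction, let $Z$ be a set of size $n$. A \emph{Graeco-Latin square} of order $n$ is a set $C\subseteq Z^4$ of size $n^2$ in which distinct members agree in at most one position. Such squares exist for all $n\ne2,6$~\cite{BSP}.

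\begin{lemma}\label{construction}
Let $C\subseteq Z^4$ be a Graeco-Latin square and let $Q=Z\times\{0,1\}$. There is an extremal adequate set whose set of empty points is
\[
E_C=\bigl\{\bigl((u_1,b_1),\dots,(u_4,b_4)\bigr):u\in C,\ b_1+b_2+b_3+b_4\text{ even}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_4$ be the elements of $\mathbb F_2^2$, and use them also as names for the four classes. For $x\in E_C$ put $v(x)=\sum_jb_jh_j$. Give the line through $x$ in direction $i$ the class $v(x)+h_i$. Two points of $E_C$ differ in at least three positions if their $u$ differ, and in at least two positions otherwise. So no line contains two points of $E_C$.

Suppose that the line through $x$ in direction $i$ meets the line through $x'\ne x$ in direction $j$, where $x,x'\in E_C$. Then $x$ and $x'$ have the same $u$, and their bits differ exactly in the positions $i$ and $j$. Hence $v(x)+h_i=v(x')+h_j$, and the two lines have the same class.

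We can therefore put $A_x=\emptyset$ for $x\in E_C$, and let $A_z$ for $z\notin E_C$ be the common class of these lines through $z$. If no such line passes through $z$, we take any class. The four lines through a point of $E_C$ have all four classes, so \eqref{adequate} holds. Finally $g(A)=2|E_C|=16n^2=4q^2$.
\end{proof}

For $n=1$ this is the Hamming code of length seven. In general the construction places one copy of that code on each member of $C$.

\begin{theorem}\label{exact}
Suppose three players have two equally likely colors and four players have $q$ equally likely colors, where $q\ge10^4$. Then
\[
\Psi\le\frac34+\frac1{2q^2},
\]
with equality if $q$ is even.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{basic} and \eqref{value} with $\mu(x)=q^{-4}$, together with Lemmas \ref{upper} and~\ref{construction}.
\end{proof}

\subsection{Optimal strategies}

For even $q\ge10^4$, the optimal strategies in Theorem~\ref{exact} are those whose losing set is extremal. They need every color.

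\begin{theorem}\label{allcolors}
Let $q\ge10^4$, and consider a strategy whose losing set is extremal. For each $i\in\{1,2,3,4\}$ and each color $c\in Q$, there is a winning configuration in which player $i$ names $c$.
\end{theorem}

\begin{proof}
By Lemma~\ref{upper} there is an empty point $x$ with $x_i=c$. The team wins on all eight configurations $(x,y)$. Players 5, 6 and 7 pass on all of them, since a guess by one of them would be wrong on one of the eight. So for each $y$ some player $j\le4$ is right at $(x,y)$. Then $y\in A_z$ for the other points $z$ of the line through $x$ in direction $j$. These points are not empty, so they are perfect. Thus one player can be right at $(x,y)$ for the words $y$ of only one class. There are four classes, so each of the four players is right for some $y$.
\end{proof}

\section{Asymmetric Hat Game with seven players}

We now give color $c$ of player $i\le4$ a probability proportional to a positive weight $w_i(c)$. Put
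\[
W(x)=\prod_{i=1}^4w_i(x_i),\qquad W(S)=\sum_{x\in S}W(x)\quad(S\subseteq X),\qquad\theta=\frac1{100q^4}.
\]
Thus $\mu(x)=W(x)/W(X)$.

\subsection{Optimal winning probabilities}

\begin{lemma}\label{near}
Let $q\ge10^4$ be even, and suppose $|w_i(c)-1|\le\theta$ for all $i$ and $c$. Then every optimal adequate set is extremal, and
\[
\Psi=\frac34+\frac1{4W(X)}\max_{A\text{ extremal}}W(E(A)).
\]
\end{lemma}

\begin{proof}
We have $|W(x)-1|\le5\theta$ and $|g(x)|\le6$. So $\sum_xW(x)g(x)$ differs from $g(A)$ by at most $30\theta q^4=0.3$. Extremal sets exist, and every other adequate set has $g(A)\le4q^2-1$. The first claim follows from \eqref{value}. For an extremal set the gain is $2$ on $E(A)$ and $0$ elsewhere, which gives the formula.
\end{proof}

In particular, Theorem~\ref{allcolors} applies to all optimal strategies for these distributions, even when the $q$ probabilities of a player are all different.

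The team must now find a heaviest orthogonal array among those that come from extremal sets. We choose the weights so that this solves a matching problem.

\begin{definition}
Let $a,b,c$ be lists of $t$ integers each. An \emph{$m$-fold matching} is a multiset of index triples $(i,j,l)$ with $a_i+b_j+c_l=0$, in which every index $1,\dots,t$ occurs exactly $m$ times in each of the three positions.
\end{definition}

Let such lists be given, and let $K$ be an integer larger than the absolute value of every entry. Let $n>5000$ be odd. Let $F=\{f_1,\dots,f_t\}$ be a set of integers in $[0,n/2)$ with no three-term arithmetic progression. Put $Q=\mathbb Z_n\times\{0,1\}$, so $q=2n$. Define $r_1,r_2,r_3:Q\to\mathbb Z$ by
\[
r_1(f_j,\cdot)=a_j-2K,\qquad r_2(f_j,\cdot)=b_j-2K,\qquad r_3(f_j,\cdot)=c_j+4K,
\]
and let them vanish on all colors whose first component is not in $F$. With $\eta=1/(100K^2)$, take the weights
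\begin{equation}\label{weights}
w_i=1-\theta\eta\,r_i\quad(i=1,2,3),\qquad
w_4(u,\cdot)=\begin{cases}1,&u=0,\\1+\theta,&u\ne0.\end{cases}
\end{equation}
They satisfy the hypothesis of Lemma~\ref{near}.

For a point $x$, let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric functions of $r_1(x_1),r_2(x_2),r_3(x_3)$. The nonzero values of $r_1$ and $r_2$ lie in $(-3K,-K)$, and those of $r_3$ lie in $(3K,5K)$. This has two consequences:
\begin{equation}\label{signs}
\begin{gathered}
\sigma_3\ge0\text{ at every point};\\
\text{if $\sigma_1=0$, the three values $r_i(x_i)$ are all zero or all nonzero.}
\end{gathered}
\end{equation}
For an extremal set $A$ write $E=E(A)$. Let $E_0$ consist of the points of $E$ with $x_4\in\{(0,0),(0,1)\}$.

\begin{lemma}\label{encode}
For the weights \eqref{weights} there is a rational number $\tau\ge\Psi$, computable in time polynomial in $q$ and $\log K$, with the following properties.
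\begin{enumerate}
\item If the lists have a $1$-fold matching, then $\Psi=\tau$, and every optimal adequate set has $\sigma_1=0$ throughout $E_0$.
\item If the lists have no $4$-fold matching, then $\Psi\le\tau-\Delta$, where $\Delta=\theta^3\eta^2/(40q^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a quantity \emph{constant} if it is the same for all extremal sets. By Lemma~\ref{upper}, the sum over $E$ of any function of two coordinates is constant. So is the sum over $E_0$ of any function of one coordinate.

Put $\delta=\theta\eta$ and $V=w_1w_2w_3=1-\delta\sigma_1+\delta^2\sigma_2-\delta^3\sigma_3$. Then
\begin{align*}
W(E)&=(1+\theta)\sum_EV-\theta\sum_{E_0}V\\
&=\text{constant}-(1+\theta)\delta^3\sum_{E\setminus E_0}\sigma_3-\theta\delta^2\sum_{E_0}(\sigma_2+\eta\sigma_3).
\end{align*}
Let $R=r_1^2+r_2^2+r_3^2-\sigma_2$. We have the identities
\[
2\sigma_2=\sigma_1^2-(r_1^2+r_2^2+r_3^2),\qquad3\sigma_3=r_1^3+r_2^3+r_3^3-\sigma_1R .
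\]
The sums of the powers $r_i^2$ and $r_i^3$ over $E_0$ are constant. Hence there is a constant $W_0$ with
\begin{equation}\label{penalty}
W(E)=W_0-(1+\theta)\delta^3\sum_{E\setminus E_0}\sigma_3-\theta\delta^2\sum_{E_0}\Bigl(\frac{\sigma_1^2}2-\frac{\eta\sigma_1R}3\Bigr).
\end{equation}
Now $|R|\le2(r_1^2+r_2^2+r_3^2)\le86K^2$, and $\sigma_1$ is an integer. So each term of the last sum is at least $\sigma_1^2/5$, and it vanishes when $\sigma_1=0$. By \eqref{signs}, the first sum is nonnegative too. Define
\[
\tau=\frac34+\frac{W_0}{4W(X)} .
\]
Lemma~\ref{near} gives $\Psi\le\tau$.

Since $n$ is odd,
\[
C=\{(u+d,\ u-d,\ u,\ d):u,d\in\mathbb Z_n\}
\]
is a Graeco-Latin square: any two coordinates determine $u$ and $d$. We can compute $W_0$, and so $\tau$, by evaluating \eqref{penalty} for $E=E_C$.

(1) Reordering the lists only renames colors, and changes neither $\Psi$ nor $\tau$. So we may assume $a_j+b_j+c_j=0$ for all $j$. Take $E=E_C$. The points of $E_0$ have $d=0$, and therefore $\sigma_1=0$. A point with $d\ne0$ and $\sigma_3\ne0$ would have $u-d,u,u+d\in F$ modulo $n$. Since $F\subseteq[0,n/2)$, this would be a three-term progression of integers in $F$. Thus both sums in \eqref{penalty} vanish, and $\Psi=\tau$. For any optimal set the two sums must then vanish as well, which forces $\sigma_1=0$ on $E_0$.

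(2) Suppose an extremal set has $\sigma_1=0$ throughout $E_0$. Consider its empty points with $x_4=(0,0)$ and $r_1(x_1)\ne0$. By \eqref{signs}, each of them gives an index triple with $a_i+b_j+c_l=0$, and they include all empty points with $x_4=(0,0)$ at which $r_2$ or $r_3$ is nonzero. Each index stands for two colors, and each color occurs exactly twice together with $x_4=(0,0)$. So these triples form a $4$-fold matching.

If there is no such matching, it follows that every extremal set has $\sigma_1\ne0$ somewhere on $E_0$. Then $W(E)\le W_0-\theta\delta^2/5$. Since $W(X)\le2q^4$, Lemma~\ref{near} gives $\Psi\le\tau-\Delta$.
\end{proof}

\subsection{Dominant adequate sets}

Number the colors of each of the first four players in order of decreasing probability.

\begin{definition}
A list of adequate sets is \emph{dominant} if it contains an optimal set for every choice of four distributions sorted in this way.
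\end{definition}

\begin{theorem}\label{lists}
As $q\to\infty$ through the integers $q\equiv2\pmod4$, every dominant list for the seven person game has at least $\exp(q^{1-o(1)})$ members.
\end{theorem}

\begin{proof}
Behrend~\cite{FB} proved that an interval of $m$ integers contains $m^{1-o(1)}$ integers with no three-term progression. So we can choose $F$ with $t=q^{1-o(1)}$. For a permutation $\pi$ of $\{1,\dots,t\}$, take $K=2t^2+1$ and
\[
a_j=tj,\qquad b_j=j,\qquad c_j=-tj-\pi(j).
\]
The triples with sum zero are exactly the triples $(j,\pi(j),j)$, and they form a $1$-fold matching. The lists $a$ and $b$ are increasing and $c$ is decreasing, whatever $\pi$ is. So one numbering of the colors sorts the weights \eqref{weights} for all $\pi$.

Let $A$ be optimal for the weights belonging to $\pi$. By Lemma~\ref{encode} and \eqref{signs}, a point of $E_0$ with $x_1=(f_j,\cdot)$ has $x_2=(f_{\pi(j)},\cdot)$. Such points exist for every $j$, so $A$ determines $\pi$. A dominant list therefore has at least $t!$ members.
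\end{proof}

\subsection{Computational complexity}\label{complexity}

Fix the number $N$ of players. An instance of the decision problem gives a positive integer weight for each color of each player, and a rational threshold. The probabilities of a player are proportional to the weights. The question is whether $\Psi$ is at least the threshold.

The following lemma is proved in Appendix~\ref{appendix}.

\begin{lemma}\label{matching}
From a 3-SAT formula one can compute in polynomial time three lists of $t$ integers, of absolute value at most $t^4$, such that the lists have a $1$-fold matching if the formula is satisfiable, and no $4$-fold matching if it is not.
\end{lemma}

\begin{theorem}\label{hard}
For every fixed $N\ge7$, the decision problem for Ebert's Hat Game with individual color probabilities is NP-complete. It remains so when the weights are bounded by a polynomial in the number of colors, and when all players use the same set of colors. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\Psi$ within an additive error $\varepsilon$ in time polynomial in the size of the instance and $1/\varepsilon$.
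\end{theorem}

\begin{proof}
For fixed $N$ the set $B$ has polynomial size. An adequate set can be checked and weighed in polynomial time, so the problem is in NP by Theorem~\ref{basic}.

Given a formula, take the lists of Lemma~\ref{matching} and $K=t^4+1$. Let $F$ consist of the $t$ smallest nonnegative integers whose ternary digits are all $0$ or $1$. Adding two such integers involves no carry, so $F$ has no three-term progression. Its elements are less than $3^{\lceil\log_2t\rceil}\le3t^2$. Let $n$ be the least odd integer above $\max(5000,6t^2)$.

After clearing denominators, the weights \eqref{weights} are integers of size polynomial in $t$. The number $1/\Delta$ is polynomially bounded too. By Lemma~\ref{encode}, we have $\Psi=\tau$ if the formula is satisfiable and $\Psi\le\tau-\Delta$ if it is not. This settles $N=7$.

For larger $N$, add players with $M$ equally likely colors, where $M=\lceil8N/\Delta\rceil$. A new player can always pass, so $\Psi$ does not decrease. A new player is right with probability at most $1/M$. For each fixed color of that player's hat, the others win on their own with probability at most the old value of $\Psi$. So each new player adds at most $1/M$, and together they add at most $\Delta/8$.

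To obtain a common set of colors, first give the missing colors of each player probability zero. This does not change $\Psi$, since a guess of such a color can be replaced by a pass. Then give them weight $1$, and multiply the old weights by a polynomially bounded factor so large that the new colors of each player have total probability at most $\Delta/(8N)$. This changes the winning probability of every strategy by at most $\Delta/8$.

In all cases the threshold $\tau-\Delta/2$ separates satisfiable from unsatisfiable formulas. An estimate of $\Psi$ within $\Delta/8$ separates them as well.
\end{proof}

For fixed accuracy, on the other hand, a bounded number of colors is enough.

\begin{theorem}\label{scheme}
For fixed $N$ and $\varepsilon>0$, a strategy that wins with probability at least $\Psi-\varepsilon$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Call a color of a player \emph{light} if its probability is less than $\varepsilon/N$. In an optimal strategy, replace every guess of a light color by a pass. A win is lost only if one of these guesses was right, which has probability at most $\varepsilon$.

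For each player $i$ who has light colors, independently draw one light color $c_i$ from the conditional distribution on them. Let the team treat every light hat of player $i$ as if it were $c_i$. Averaged over the draws, the imagined configuration has distribution $\mu$. No light color is named, so the team wins on the true configuration exactly when it wins on the imagined one. Hence for some choice of the $c_i$ the winning probability does not decrease.

The resulting strategy never names a light color and does not distinguish between the light colors of a player. Each player has at most $N/\varepsilon$ other colors. So, after merging the light colors, the number of such strategies is bounded in terms of $N$ and $\varepsilon$, and we can try them all.
\end{proof}

\appendix

\section{Fourfold matchings}\label{appendix}

We prove Lemma~\ref{matching} in three steps. An \emph{$m$-fold cover} from a family of subsets of $U$ is a multiset of members of the family that contains each element of $U$ exactly $m$ times.

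\subsection*{From formulas to covers}

We may assume that the formula has at least six variables. Order the six-element sets of variables in any way. A \emph{local solution} on such a set $H$ is an assignment to $H$ that satisfies all clauses with their variables in $H$.

The ground set $U$ has one element for each $H$. It also has one element $(H,H',\rho)$ for each pair $H<H'$ and each assignment $\rho$ to $H\cap H'$. For each local solution $\phi$ on $H$, the family contains the set consisting of
\begin{itemize}
\item the element $H$;
\item the elements $(H,H',\phi|_{H\cap H'})$ with $H'>H$;
\item the elements $(H',H,\rho)$ with $H'<H$ and $\rho\ne\phi|_{H\cap H'}$.
\end{itemize}
The restrictions of a satisfying assignment give a $1$-fold cover.

Conversely, suppose there is a $4$-fold cover. Because of the element $H$, it selects a multiset of four local solutions on each $H$. Suppose that $m$ of those on $H$ and $m'$ of those on $H'>H$ restrict to $\rho$. Then $(H,H',\rho)$ is covered $m+(4-m')$ times, so $m=m'$. Hence restriction gives a well-defined multiset $\mathcal M_J$ of four assignments on every set $J$ of at most six variables, and these multisets are compatible with further restriction.

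Start with $J=\emptyset$. Add one variable to $J$ as long as this increases the number of distinct members of $\mathcal M_J$. This can happen at most three times, so at the end $|J|\le3$. Fix $\phi\in\mathcal M_J$. For every variable $v$, the assignment $\phi$ has exactly one extension occurring in $\mathcal M_{J\cup\{v\}}$, since otherwise $v$ could have been added. These extensions give a value to every variable.

Let $J'$ be the set of variables of a clause. Some member of $\mathcal M_{J\cup J'}$ extends $\phi$. It satisfies the clause, and by uniqueness it agrees with the chosen values on $J'$. So the formula is satisfiable.

If some element of $U$ lies in no set of the family, the formula is unsatisfiable, and we output the lists $(1),(1),(1)$. From now on we assume that this does not happen.

\subsection*{From covers to vectors}

Take the free abelian group with a basis element $\xi_S$ for each set $S$ of the family, and basis elements $\alpha_u,\beta_u$ for each $u\in U$. Put $\gamma_u=-\alpha_u-\beta_u$. For $S=\{u_1,\dots,u_d\}$, form the closed walk that starts at $\xi_S$ and takes the steps
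\[
\alpha_{u_1},\dots,\alpha_{u_d},\ \ \beta_{u_1},\dots,\beta_{u_d},\ \ \gamma_{u_1},\dots,\gamma_{u_d}.
\]
It has $3d$ distinct vertices, and different walks are disjoint. Let $t=3\sum_S|S|$ be the total number of vertices. The first list consists of the vertices and the second of their negatives. The third list contains each $\alpha_u,\beta_u,\gamma_u$ once, together with $t-3|U|$ zeros.

A triple with sum zero corresponds to vertices $v,v'$ and an entry $\omega$ of the third list with $v'=v+\omega$. We claim that if $\omega\ne0$, then $v'$ is the successor of $v$ on its walk.

The two vertices have the same component $\xi_S$, so they lie on the same walk. Encode a vertex of this walk by a string in $\mathbb Z_3^d$. Its $i$th letter is $0$, $1$ or $2$ according as the component of the vertex belonging to $u_i$ is $0$, $\alpha_{u_i}$ or $\alpha_{u_i}+\beta_{u_i}$. The vertices are exactly the strings that consist of $j$ letters $h+1$ followed by $d-j$ letters $h$, where $h\in\mathbb Z_3$ and $0\le j<d$. Passing from $v$ to $v'$ raises one letter, say the $i$th, by one.
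\begin{itemize}
\item If $i\le j$, the new string ends in $h$ and contains $h+2$.
\item If $j+1<i<d$, it ends in $h$ and has a letter $h$ before a letter $h+1$.
\item If $j+1<i=d$, it ends in $h+1$ and contains $h$.
\end{itemize}
None of these strings is a vertex. So $i=j+1$, which proves the claim.

Given a $1$-fold cover, use the steps of the walks of its sets, and match each remaining vertex with its own negative and a zero. This is a $1$-fold matching.

Given a $4$-fold matching, each vertex occurs four times as $v$ and four times as $v'$. So it is entered by a nonzero step as often as it is left by one. By the claim, all steps of the walk of $S$ are then used the same number $m_S$ of times. Counting the uses of $\alpha_u$ gives $\sum_{S\ni u}m_S=4$. So there is a $4$-fold cover.

\subsection*{From vectors to integers}

There are at most $t^3$ nonzero sums of three vectors, one from each list. Assign values in $\{0,1,\dots,t^3\}$ to the basis elements, one after another. Each nonzero sum excludes at most one value for the last basis element occurring in it. So we can find, in polynomial time, a homomorphism to $\mathbb Z$ that sends none of these sums to zero.

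Applying it to the three lists leaves the set of triples with sum zero unchanged. There are at most $t$ basis elements, and every entry of the lists has coefficients in $\{-1,0,1\}$. So the resulting integers have absolute value at most $t^4$. This proves Lemma~\ref{matching}.\qed

\end{document}
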